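# CRITICAL DIMENSIONS IN LOSS ESTIMATION

Claude

*Autonomous unpublished manuscript*

We study the admissibility, under squared error, of the constant unbiased estimator of an invariant loss in a $p$-dimensional location family with a density. Under moment and nondegeneracy conditions, the answer depends on the covariances of the loss with linear and quadratic functions of the error. If the loss is correlated with the error, the constant is admissible exactly when $p\le 3$. If it is uncorrelated and the quadratic covariances form a definite matrix, the cutoff is $4$, as in the normal case. If this matrix is indefinite, the problem is symmetric and the error has all moments, the cutoff is $5$. The three cases correspond to the heat, Laplace and wave operators. In particular, the constant estimator of the information-normalized loss of the best invariant estimator of gamma means, previously known to be admissible for $p\le2$, is admissible if and only if $p\le3$. An explicit improvement is given for $p\ge4$.

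*Key words and phrases.* Admissibility, loss estimator, location family, gamma distribution, critical exponent, Fourier restriction.

## 1. Introduction

When a point estimator has constant risk, that constant is the obvious report of the loss it has incurred. Johnstone (1988) showed that, for the usual estimator of a normal mean in $\mathbb R^p$, this report is admissible if and only if $p\le4$. For $p$ gamma distributions with unknown scales, Lele (1993, Corollary 2.5) proved the corresponding admissibility result when $p\le2$. After taking logarithms, the gamma problem is a location problem just as the normal one is. It is therefore natural to ask whether the two have the same critical dimension and, if not, which feature of a location problem determines it.

Let $X=\theta+Z$, where $\theta\in\mathbb R^p$ is unknown and $Z$ has a known Lebesgue density. An invariant estimator incurs, under an invariant loss function, a loss of the form $W=W(Z)$. We allow any real function $W$ with $EW^2<\infty$, so that differences of losses are included. A loss estimator $\gamma(X)$ has risk
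$$R(\gamma,\theta)=E_\theta[\gamma(X)-W(X-\theta)]^2,$$
and it is admissible if no other estimator has risk that is nowhere larger and somewhere smaller. The constant $\gamma_0=EW$ is unbiased, is best invariant, and is the posterior expected loss under the uniform prior.

We shall find three critical dimensions for $\gamma_0$, under the conditions of Theorem 2.1. The familiar value $4$ is unstable: for squared error and independent centered errors with six moments, a nonzero third moment in a single coordinate lowers it to $3$. The gamma problem also has critical dimension $3$. In the other direction, there is a mixture of two centered normal laws in $\mathbb R^5$ for which the constant estimator of ordinary squared error loss is admissible.

Earlier work on loss estimation concentrates on normal and spherically symmetric errors, where improvements begin in dimension five; see the survey of Fourdrinier and Wells (2012), and Matsuda (2022) for matrix problems. The closest precedent for the value $3$ is in point estimation. The choice $W(z)=z_1$ turns our problem into that of estimating $\theta_1$ in the presence of $p-1$ nuisance parameters. For that problem Berger (1976a, b) proved, under regularity conditions, admissibility of the best invariant estimator for $p\le3$ and, under further conditions, inadmissibility for $p\ge4$; see also Portnoy (1975). The parabolic scaling used below appears in Berger's work, and the reduction to differential inequalities is the theme of Brown (1979). Our contributions are the cutoff $3$ for a general loss and any signature of the quadratic term, the solution of the gamma problem, and the cutoff $5$, for which we know of no statistical precedent.

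## 2. The three critical dimensions

Put
$$V=W-\gamma_0,\qquad a=E[VZ],\qquad M=E[VZZ^T],$$
and define
$$Pg(\theta)=E\,g(\theta+Z),\qquad Sg(\theta)=E[V g(\theta+Z)].$$
If $\gamma_0-h$ has finite risk, then
$$R(\gamma_0-h,\theta)-R(\gamma_0,\theta)=P(h^2)(\theta)+2Sh(\theta).\tag{2.1}$$
Call $h$ an *improvement* if $P(h^2)$ is finite and (2.1) is nonpositive for every $\theta$. If every improvement vanishes almost everywhere, then $\gamma_0$ is admissible. The operator $S$ is the Fourier multiplier with symbol
$$\sigma(\xi)=E[Ve^{i\xi\cdot Z}]=i\,a\cdot\xi-\tfrac12\xi^TM\xi+o(\|\xi\|^2).\tag{2.2}$$

The theorem and three applications come first; its proof occupies Sections 2.1, 2.2 and 3.

**THEOREM 2.1.** *Suppose that $Z$ has a density, $EW^2<\infty$ and $E[(1+|W|)\|Z\|^4]<\infty$. Then $\gamma_0$ is admissible if $p\le3$, and also if $p=4$ and $a=0$. Moreover:*

(a) *If $a\ne0$ and the form $\xi^TM\xi$ is nondegenerate on $a^\perp$, then $\gamma_0$ is admissible if and only if $p\le3$.*

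(b) *If $a=0$ and $M$ is definite, then $\gamma_0$ is admissible if and only if $p\le4$.*

(c) *Suppose that $Z$ and $-Z$ have the same law, $W$ is even, and $Z$ has moments of all orders. If $M$ is nonsingular and indefinite, then $\gamma_0$ is admissible if and only if $p\le5$.*

*In each inadmissible case, some estimator has strictly smaller risk at every $\theta$.*

Part (b) is what the normal theory leads one to expect, and it is included to complete the picture.

(i) Let $X_i=\alpha_iG_i$, where the $G_i$ are independent standard gamma variables with known shape $\beta>0$. Estimate the means $\beta\alpha_i$ by $\delta(X)=\beta X/\kappa$, $\kappa>0$, under the information-normalized loss
$$\sum\alpha_i^{-2}(\delta_i-\beta\alpha_i)^2=c\sum(G_i-\kappa)^2,\qquad c=(\beta/\kappa)^2 .$$
The best invariant estimator, considered by Lele (1993), has $\kappa=\beta+1$ and $\gamma_0=p\beta^2/(\beta+1)$. Write $Y_i=\ln X_i$.

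**COROLLARY 2.1.** *If $\kappa\ne\beta+\frac12$, then $\gamma_0$ is admissible if and only if $p\le3$. If $\kappa=\beta+\frac12$, it is admissible if and only if $p\le4$. For $\kappa=\beta+1$ and $p\ge4$, it is dominated by*
$$\frac{p\beta^2}{\beta+1}-\frac{t}{\|Y\|}\exp\Big\{\tfrac12\Big(\sum Y_i-\sqrt p\,\|Y\|\Big)\Big\},\qquad 0<t\le\frac{(p-3)\sqrt p\,\beta^2}{(\beta+1)^2}.\tag{2.3}$$

PROOF. The error $Z_i=\ln G_i$ has density $q(z)\propto\exp(\beta z-e^z)$, and the moment conditions hold. With $b=\kappa-\beta-\frac12$, differentiation gives
$$[(e^z-\kappa)^2-E(G_i-\kappa)^2]\,q(z)=q''(z)+2bq'(z).$$
Hence $Sh=cP(\Delta h-2v\cdot\nabla h)$, where $v=(b,\dots,b)^T$. Thus $a=-2cv$, and $\xi^TM\xi=2c\|\xi\|^2$ for $\xi\perp a$. Parts (a) and (b) give the first two assertions.

For $u(y)=\|y\|^{-1}\exp(v\cdot y-\|v\|\|y\|)$, we have $u\le1/\|y\|$ and
$$\Delta u-2v\cdot\nabla u=-(p-3)\Big(\frac{\|v\|}{\|y\|}+\frac1{\|y\|^2}\Big)u .$$
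When $p\ge4$, both $u^2$ and the first two derivatives of $u$ are locally integrable, and they are bounded away from the origin. The integration by parts is therefore valid for $h=tu$, and (2.1) is negative when $0<t\le2c(p-3)\|v\|$. Taking $b=\frac12$ gives (2.3). □

(ii) Let the $Z_i$ be independent, with densities, zero means and finite sixth moments, and let $W=\|Z\|^2$. Then $a_i=EZ_i^3$, and $M$ is diagonal with entries $\operatorname{Var}(Z_i^2)>0$.

**COROLLARY 2.2.** *In this setting, $\sum\operatorname{Var}Z_i$ is admissible for estimating $\|X-\theta\|^2$ if and only if either $p\le3$, or $p=4$ and $EZ_i^3=0$ for every $i$.*

(iii) Let $Z\sim N_p(0,I)$ and $W=Z^TAZ$, with $A$ symmetric. An indefinite $A$ arises when the losses in two groups of coordinates are compared.

**COROLLARY 2.3.** *In this setting, $\operatorname{tr}A$ is admissible if and only if either $\operatorname{rank}A\le4$, or $\operatorname{rank}A=5$ and $A$ is indefinite.*

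PROOF. Here $a=0$ and $M=2A$, which settles the nonsingular case. Otherwise, let the reduced problem be the one on the range of $A$. Its improvements are improvements in the full problem. Conversely, average an improvement $h$ over the coordinates in $\ker A$, at any fixed value of their parameter. By Jensen's inequality, the result is an improvement in the reduced problem. If these averages all vanish, then $Sh=0$, and so $P(h^2)=0$. □

REMARK. Case (c) also occurs for ordinary squared error. If $Z$ is an equal mixture of $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$ and $W=\|Z\|^2$, then
$$M=\Sigma_1^2+\Sigma_2^2+\tfrac14\operatorname{tr}(\Sigma_1-\Sigma_2)\,(\Sigma_1-\Sigma_2).$$
For $\Sigma_1=\operatorname{diag}(4,4,4,4,\frac12)$ and $\Sigma_2=I$, four eigenvalues of $M$ are positive and the fifth is $-3/16$. So $\gamma_0$ is admissible although $p=5$.

In the proofs, $B(x,R)$ is the ball with center $x$ and radius $R$, $B(R)=B(0,R)$, and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. The *spectrum* of $g$ is the support of $\hat g$, and $b(D)$ is the multiplier with symbol $b$. Positive constants $c,C$ may change from line to line.

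### 2.1. Admissibility in low dimensions

We use Blyth's method in the form known in analysis as the test function method [cf. Mitidieri and Pohozaev (2001)]. Put $d=p+1$ if $a\ne0$, and $d=p$ if $a=0$.

**LEMMA 2.1.** *Under the moment conditions in the first sentence of Theorem 2.1, let $h$ be an improvement and $f=-2Sh$. Then $f$ is bounded and nonnegative, and there is an $r_0$ such that*
$$\int_{B(x,R)}h^2\le2\int_{B(x,R+r_0)}f\qquad\text{for all }x,R.\tag{2.4}$$
*If $d\le4$, then $h=0$ a.e. If $a=0$ and $p=5$, then $\int_{B(R)}f\le CR$ for all $R>0$.*

PROOF. We have $P(h^2)\le f\le2[EV^2\,P(h^2)]^{1/2}$, so $f\le4EV^2$. Choose $r_0\geq1$ with $\Pr(\|Z\|\le r_0)\ge\frac12$. Integrating $P(h^2)\le f$ gives (2.4). In particular, the integrals of $h^2$ over unit balls are bounded.

For $R\ge r_0$, let $A_R$ multiply the component along $a$ (if $a\neq0$) by $R^{-2}$ and all other components by $R^{-1}$. Take the prior density
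$$g_R(\theta)=\exp\{-(1+\|A_R\theta\|^2)^{1/2}\}.$$
Its integral is $CR^d$. It changes by at most a factor $e$ under translations of length at most $R$, and
$$\|\nabla g_R\|\le R^{-1}g_R,\qquad |a\cdot\nabla g_R|+\|\nabla^2g_R\|\le CR^{-2}g_R .$$
By Fubini's theorem,
$$\frac1{2e}\int h^2g_R\le I_R:=\int fg_R=-2\int h(x)\,E[Vg_R(x-Z)]\,dx .$$
Since $\int|h(x)|g_R(x-z)\,dx\le CR^d$ uniformly in $z$, the event $\|Z\|>R$ contributes at most $CR^dE[|V|;\|Z\|>R]=o(R^{d-4})$. On its complement, expand $g_R(x-Z)$ to first order and use
$$E[V;\|Z\|\le R]=O(R^{-2}),\qquad E[VZ;\|Z\|\le R]=a+O(R^{-1}).$$
The result is
$$I_R\le CR^{-2}\int|h|g_R+o(R^{d-4}).\tag{2.5}$$
The Cauchy–Schwarz inequality now gives $I_R\le CR^{d-4}$, which proves the last assertion. If $d\le4$, it also gives $h\in L^2$. In that case $R^{-2}g_R$ is bounded in $L^2$ and tends to zero uniformly, hence weakly. By (2.5), $I_R\to0$, and so $h=0$ a.e. □

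This proves every admissibility statement in Theorem 2.1 except the case $p=5$ of (c).

### 2.2. Construction of improvements

If $A$ is a $k\times p$ matrix and $h$ makes (2.1) negative for the pair $(AZ,V)$, then $h(Ax)$ does so for $(Z,V)$. Nothing in this subsection requires $V$ to be a function of $Z$. It therefore suffices to treat $p=4$, $5$ and $6$ in cases (a), (b) and (c), respectively, choosing $A$ to preserve the hypotheses.

**LEMMA 2.2.** *Let $1\le r\le2$, and let $T\colon L^r\to L^{2r}$ be bounded and linear. Suppose that every $Tf$ has spectrum in one fixed compact set, and that $STf=f$ whenever $f\in L^r$ has spectrum in a certain ball $B(\rho_0)$. Then there is a bounded $h$ for which (2.1) is negative at every $\theta$.*

PROOF. For real $f$, put $T_0f=\operatorname{Re}Tf$. This function is bounded and smooth, and its square has spectrum in a fixed compact set. Hence $(T_0f)^2=\zeta*(T_0f)^2$ for a fixed Schwartz function $\zeta$.

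Let $w=|k|^2*(1+\|x\|)^{-p-1}$, where $k\ne0$ is a Schwartz function with spectrum in $B(\rho_0/3)$. Then $w\in L^1\cap L^\infty$ has spectrum in $B(\rho_0)$, and $w\ge c(1+\|x\|)^{-p-1}$. After multiplying $w$ by a constant, $w\ge|\zeta|$, so that $(T_0f)^2\le w*(T_0f)^2$.

The map
$$f\longmapsto\varepsilon w+w*P[(T_0f)^2]$$
has Lipschitz constant $O(\rho)$ on the ball of radius $\rho$ in real $L^r$. For small $\rho$, and then small $\varepsilon>0$, it is a contraction of that ball. Its fixed point $f$ is positive and continuous and has spectrum in $B(\rho_0)$. For $h=-T_0f$, we have $P(h^2)\le f$ and $Sh=-f$. Thus (2.1) is at most $-f<0$. □

We shall use two standard facts.

**(F1)** [Littman (1963).] A smooth compactly supported density on a smooth hypersurface with at least $k$ nonzero principal curvatures at each point has Fourier transform $O((1+\|x\|)^{-k/2})$. The stationary phase proof gives a constant that is uniform under small $C^\infty$ perturbations of the surface and over $C^\infty$-bounded sets of densities with a common compact support.

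**(F2)** [Strichartz estimate; Keel and Tao (1998), Theorem 1.2.] Let $U(t)$ be the multiplier on $\mathbb R^n$ with symbol $\chi(\eta)e^{it\varphi(\eta)}$, where $\varphi$ is real and $0\le\chi\le1$ has compact support. Suppose $|\int\chi^2e^{i(y\cdot\eta+t\varphi)}d\eta|\le C|t|^{-\alpha}$ for all $y$ and $t\ne0$, where $\alpha>0$. Then
$$\|U(t)u\|_{L^q(\mathbb R^{n+1})}\le C'\|u\|_2,\qquad q=2+2/\alpha,$$
with $C'$ depending only on $C$, $\alpha$ and $n$.

*Inadmissibility in case* (b), $p=5$. Near the origin $|\sigma(\xi)|\ge c\|\xi\|^2$, so $1/\sigma$ is square integrable on a small ball. Its restriction to that ball is a multiplier from $L^1$ to $L^2$, and Lemma 2.2 applies.

*Inadmissibility in case* (a), $p=4$. Choose coordinates $\xi=(\tau,\eta)\in\mathbb R\times\mathbb R^3$ in which $a\cdot\xi=\tau$ and the restriction of $\frac12\xi^TM\xi$ to $\tau=0$ is $Q(\eta)=\pm(\eta_1^2+\eta_2^2\pm\eta_3^2)$. Since $\sigma$ is $C^2$,
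$$\sigma_\lambda(\tau,\eta):=\lambda^{-2}\sigma(\lambda^2\tau,\lambda\eta)\longrightarrow i\tau-Q(\eta)$$
in $C^2$ on compact sets as $\lambda\to0$. Let $\mathcal K=\{1\le\max(|\tau|^{1/2},\|\eta\|)<2\}$. We claim that
$$1_{\mathcal K}/\sigma_\lambda\ \text{ is a multiplier from }L^{6/5}\text{ to }L^{12/5},\text{ uniformly for small }\lambda.\tag{2.6}$$

A bounded symbol with bounded support is such a multiplier, by the Hausdorff–Young and Hölder inequalities. This proves (2.6) if $Q$ is definite. If $Q$ is indefinite, it remains to deal with the sets $N_\varepsilon=\{\xi\in\mathcal K:|\sigma_\lambda(\xi)|\le\varepsilon\}$ for small $\varepsilon$. We shall show that
$$\|\hat g\|_6\le C\varepsilon^{5/6}\|g\|_2\qquad\text{if }g\text{ vanishes off }N_\varepsilon.\tag{2.7}$$

Cover the limiting zero set $\{\tau=0,\ \eta_1^2+\eta_2^2=\eta_3^2\}\cap\overline{\mathcal K}$ by finitely many small open boxes. They cover $N_\varepsilon$ when $\lambda$ and $\varepsilon$ are small, so we may work in one box. After interchanging $\eta_1$ and $\eta_2$ if necessary, $\eta_2$ is bounded away from zero there. By the implicit function theorem, the part of $N_\varepsilon$ in the box is contained in
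$$\{|\tau-\psi_\lambda(\eta_1,\eta_3)|\le C\varepsilon,\quad|\eta_2-\varphi_\lambda(\eta_1,\eta_3)|\le C\varepsilon\},$$
where $\varphi_\lambda\to\pm(\eta_3^2-\eta_1^2)^{1/2}$ in $C^2$. In particular, $|\partial^2\varphi_\lambda/\partial\eta_1^2|\ge c$.

Fix $\eta_3=s$, let $g_s$ be the corresponding section of $g$, and let $G(\eta_1,\eta_2)$ be the $L^2(d\tau)$ norm of $g_s$. By van der Corput's lemma, (F2) applies to the curve $\eta_2=\varphi_\lambda(\eta_1,s)$ with $\alpha=\frac12$ and $q=6$. Integrating over its translates in the $\eta_2$ direction gives
$$\|\hat G\|_6\le C\varepsilon^{1/2}\|G\|_2.$$
Each $\tau$-fiber of $g_s$ has $L^1$ norm at most $C\varepsilon^{1/2}G$. Young's inequality in $\tau$ therefore gives
$$\|g_s*g_s*g_s\|_2\le C\varepsilon\|G*G*G\|_2 .$$
By Plancherel's theorem, $\|\hat g_s\|_6^3\le C\varepsilon\|\hat G\|_6^3\le C\varepsilon^{5/2}\|g_s\|_2^3$. Finally, $s$ ranges over a bounded interval, so the Hausdorff–Young, Hölder and Minkowski inequalities give $\|\hat g\|_6^2\le C\int\|\hat g_s\|_6^2\,ds$. This proves (2.7).

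By duality, and by interpolation with Plancherel's theorem, (2.7) implies
$$\|\hat f\|_{L^2(N_\varepsilon)}\le C\varepsilon^{5/6}\|f\|_{6/5},\qquad\|\hat g\|_{12/5}\le C\varepsilon^{5/24}\|g\|_2 .$$
The part of $1/\sigma_\lambda$ on $N_\varepsilon\setminus N_{\varepsilon/2}$ thus has multiplier norm at most $C\varepsilon^{-1+5/6+5/24}=C\varepsilon^{1/24}$. The zero set has measure zero, and summing over dyadic $\varepsilon$ proves (2.6).

Now undo the scaling. The part of $1/\sigma$ on the image of $\mathcal K$ under $(\tau,\eta)\mapsto(\lambda^2\tau,\lambda\eta)$ has norm at most
$$C\lambda^{-2+5(5/6-5/12)}=C\lambda^{1/12}.$$
The sum over small dyadic $\lambda$ defines $T$. A function $f\in L^{6/5}$ with spectrum near the origin is in $L^2$, and $S$ applied to the partial sums converges to $f$ in $L^2$. Since $S$ is bounded on every $L^q$, we get $STf=f$, and Lemma 2.2 applies.

*Inadmissibility in case* (c), $p=6$. We adapt the Lebesgue space estimates for the inhomogeneous wave equation [cf. Harmse (1990)]. Now $\sigma$ is real and smooth, and $\sigma_\lambda(\xi)=\lambda^{-2}\sigma(\lambda\xi)$ tends to $-\frac12\xi^TM\xi$ in $C^\infty$ on compact sets. Choose $b\in C_c^\infty(\mathbb R^6\setminus\{0\})$ with $\sum_{j\in\mathbb Z}b(2^j\xi)=1$ for $\xi\neq0$. It is enough to find, for small $\lambda$, a linear solution operator for
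$$\sigma_\lambda(D)u=b(D)f,\qquad\|u\|_{8/3}\le C\|f\|_{4/3},\tag{2.8}$$
with the spectrum of $u$ in the support of $b$. Indeed, after undoing the scaling these operators have norms $O(\lambda^{-2+6(3/8)})=O(\lambda^{1/4})$, and their sum satisfies Lemma 2.2 as before.

By a finite partition of unity, we may assume that $b$ has small support. If the support misses the cone $\xi^TM\xi=0$, divide by $\sigma_\lambda$. Otherwise, after relabeling coordinates, write $\xi=(\eta,\xi_6)$ and, near the support,
$$\sigma_\lambda(\xi)=e_\lambda(\xi)\,(\xi_6-\varphi_\lambda(\eta)),$$
where $e_\lambda$, $1/e_\lambda$ and $\varphi_\lambda$ converge in $C^\infty$ as $\lambda\to0$.

A nondegenerate quadratic cone in $\mathbb R^p$ has $p-2$ nonzero principal curvatures. Let $U(t)$ have symbol $\chi e^{it\varphi_\lambda}$, where the smooth cutoff $\chi(\eta)$ equals $1$ near the support of $b$. By (F1), its kernel is $O((1+|t|)^{-2})$, and (F2) holds with $q=3$. For Schwartz $f$, put $F=(b/e_\lambda)(D)f$, so that $\|F\|_{4/3}\le C\|f\|_{4/3}$, and define
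$$u(\cdot,x_6)=i\int_0^\infty U(t)F(\cdot,x_6-t)\,dt .$$
This solves the equation in (2.8).

Consider the part $u_n$ of the integral over $n\le t\le2n$, where $n=1,2,4,\dots$; the part over $[0,1]$ is treated like $n=1$. The kernel bound gives $\|u_n\|_\infty\le Cn^{-2}\|F\|_1$. By the dual of (F2), $\|u_n(\cdot,x_6)\|_2$ is at most a constant times the $L^{3/2}$ norm of $F$ on the slab $\mathbb R^5\times[x_6-2n,x_6-n]$. Squaring and integrating gives $\|u_n\|_2\le Cn^{1/2}\|F\|_{3/2}$. These two bounds hold for arbitrary $F$, and interpolation with weights $\frac14$ and $\frac34$ yields
$$\|u_n\|_{8/3}\le Cn^{-1/8}\|F\|_{4/3}.$$
Summing over $n$ and extending by density proves (2.8). □

## 3. The five-dimensional case

It remains to prove admissibility in (c) when $p=5$. We first show that a nonzero improvement must have, in a weighted sense, the largest growth that Lemma 2.1 allows. We then show that this growth is impossible.

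Let $h$ be an improvement and $f=-2Sh$. After a linear change of variables, and replacing $(V,h)$ by $(-V,-h)$ if necessary, we may assume
$$\xi^TM\xi=\|\xi'\|^2-\|\xi''\|^2,\qquad\xi=(\xi',\xi'')\in\mathbb R^k\times\mathbb R^{5-k},\quad k\in\{3,4\}.$$
Define
$$m(R)=\frac1R\int f(x)\Big(1+\frac{\|x\|}R\Big)^{-13/12}dx,\qquad m_*=\liminf_{R\to\infty}m(R).$$
By Lemma 2.1 and the definition of $m$, for $R,t\ge1$,
$$m(R)\le C,\qquad m(tR)\le t^{1/12}m(R),\qquad\int_{B(R)}h^2\le CR\,m(R).\tag{3.1}$$

### 3.1. An estimate on the zero set of the symbol

Let $\Omega=\mathbb S^2\times\mathbb S^1$ if $k=3$, and $\Omega=\mathbb S^3\times\{1\}$ if $k=4$. Give $\Omega$ the uniform probability measure $d\omega$, and write $\omega=(\omega',\omega'')$.

The function $s^{-2}\sigma(s\rho\omega',s\omega'')$ is real, smooth and even in $s$, and it equals $(1-\rho^2)/2$ at $s=0$. By the implicit function theorem, for $|s|\le s_0$ there is a smooth $\rho(s,\omega)=1+O(s^2)$ such that $\sigma$ vanishes at
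$$\xi(s,\omega)=s\,(\rho(s,\omega)\omega',\omega'')=s\omega+O(|s|^3).$$

If $s_0$ is small and $g\in L^2$ is supported in $B(R)$, then
$$\int_\Omega\int_{|s|\le s_0}|\hat g(\xi(s,\omega))|^2|s|^3\,ds\,d\omega\le CR\|g\|_2^2 .\tag{3.2}$$
To see this, note that the parametrization is at most two-to-one and has surface Jacobian of order $|s|^3$. Divide the surface according to the index $j$ for which $|\partial_j\sigma|$ is largest. Since $\partial_j^2\sigma\ne0$ near the origin, a line parallel to the $j$th axis meets the surface at most twice. The $j$th part therefore contributes at most a constant times the integral of $\sup_{\xi_j}|\hat g|^2$ over the other four coordinates. This is at most $CR\|g\|_2^2$, by the Cauchy–Schwarz inequality in $x_j$ and Plancherel's theorem.

For $\psi\in C_c^\infty(-1,1)$, put
$$K_\ell(x)=\int_\Omega\int\psi(\ell s)e^{-is\omega\cdot x}\,ds\,d\omega=\frac1\ell\int_\Omega\hat\psi\Big(\frac{\omega\cdot x}\ell\Big)d\omega .\tag{3.3}$$
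From now on, $\ell$ and $L$ denote powers of two. The next lemma rests on the principle of Agmon and Hörmander (1976) that a source whose transform does not vanish on the zero set of the symbol forces the solution to be large.

**LEMMA 3.1.** *If $\psi(0)=0$, then*
$$|K_\ell(x)|\le C\ell^{-1}(1+\|x\|/\ell)^{-3/2}.\tag{3.4}$$
*Moreover, there are a power of two $\ell_0$ and numbers $c_\ell$, $\ell\ge\ell_0$, such that*
$$\Big|\int fK_\ell-c_\ell\Big|\le C\ell^{-1/3}m(\ell),\qquad\sum_{\ell\ge\ell_0}|c_\ell|^2\le Cm_* .\tag{3.5}$$

PROOF. For large $\ell$, define $\tilde K_\ell$ by the first integral in (3.3), with $\xi(s,\omega)$ in place of $s\omega$. Split either integral smoothly into the ranges $|\ell s|\asymp2^{-j}$, $j\ge0$. After rescaling each range to unit size, the amplitudes are $O(2^{-j})$ in $C^\infty$, because $\psi(0)=0$. The surfaces are uniformly close in $C^\infty$ to a piece of the cone, which has three nonzero curvatures. By (F1), the $j$th term is at most
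$$C\ell^{-1}4^{-j}(1+2^{-j}\|x\|/\ell)^{-3/2}.$$
Summation proves (3.4) for both $K_\ell$ and $\tilde K_\ell$.

Comparing phases also gives $|K_\ell-\tilde K_\ell|\le C\ell^{-3}(1+\|x\|/\ell)$. The geometric mean of this bound and (3.4), with weights $\frac16$ and $\frac56$, is
$$|K_\ell-\tilde K_\ell|\le C\ell^{-4/3}(1+\|x\|/\ell)^{-13/12}.$$
Thus the first part of (3.5) holds with $c_\ell=\int f\tilde K_\ell$.

For the second part, let $\chi$ be smooth and supported in $B(1)$, with $0\le\chi\le\chi(0)=1$, and let $\chi_R(x)=\chi(x/R)$. Then
$$\widehat{f\chi_R}(\xi)=-2\int h(x)e^{-i\xi\cdot x}E[Ve^{i\xi\cdot Z}\chi_R(x-Z)]\,dx .$$
Write $\chi_R(x-z)=\chi_R(x)-z\cdot\nabla\chi_R(x)+r_z(x)$. The remainder is supported in $B(R+\|z\|)$ and is bounded by $C\|z\|^2R^{-2}$. At $\xi=\xi(s,\omega)$ the first term contributes nothing, since $\sigma(\xi)=0$. Also $\|E[VZe^{i\xi\cdot Z}]\|\le C|s|$, since $a=0$. Hence, for $|s|\ge1/R$,
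$$|s|^{-1}|\widehat{f\chi_R}(\xi)|\le C\|\widehat{h\nabla\chi_R}(\xi)\|+2R\,E\big[|V|\,|\widehat{hr_Z}(\xi)|\big].$$
By (3.1), the left side of (3.2) is at most $Cm(R)$ for $g=h\,\partial_j\chi_R$, and at most $CR^{-2}(1+\|z\|)^7m(R)$ for $g=hr_z$. Minkowski's inequality gives
$$\int_\Omega\int_{1/R\le|s|\le s_0}|\widehat{f\chi_R}(\xi(s,\omega))|^2\,|s|\,ds\,d\omega\le Cm(R).\tag{3.6}$$

By dominated convergence, $c_\ell$ is the limit as $R\to\infty$ of
$$\int f\chi_R\tilde K_\ell=\int_\Omega\int\psi(\ell s)\,\widehat{f\chi_R}(\xi(s,\omega))\,ds\,d\omega .$$
The range $|s|<1/R$ contributes $O(\ell/R)$, because $\int f\chi_R\le CR$. On the remaining range, apply the Cauchy–Schwarz inequality together with
$$\int|\psi(\ell s)|\,\frac{ds}{|s|}\le C,\qquad\sum_\ell|\psi(\ell s)|\le C .$$
The sum over $\ell$ of the squares of these contributions is then at most a constant times the left side of (3.6). Fatou's lemma completes the proof. □

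### 3.2. Completion of the proof

Suppose that $h$ does not vanish a.e., so that $m>0$. Choose an even $\psi_0\in C_c^\infty(-1,1)$ whose transform $\phi=\hat\psi_0$ is strictly positive; a positive definite bump function times a Gaussian will do. Put
$$\Phi_\ell(x)=\frac1\ell\int_\Omega\phi\Big(\frac{\omega\cdot x}\ell\Big)d\omega>0 .$$
For $\psi(s)=\psi_0(s)-\psi_0(2s)$ we have $K_\ell=\Phi_\ell-\Phi_{2\ell}$. Let $\ell_0\le\ell<L$. By (3.4), $|\Phi_\ell-\Phi_L|\le CL^{1/2}\|x\|^{-3/2}$ outside $B(L)$, while $\Phi_L\le C/L$ everywhere. Summing (3.5) from $\ell$ to $L/2$ and using (3.1), we obtain
$$\int_{B(L)}f\Phi_\ell\le C\big[(m_*\ln L)^{1/2}+\ell^{-1/3}m(\ell)+m(L)\big].\tag{3.7}$$

*Step 1: $m_*>0$.* If $m_*=0$, then by (3.1), $m(L)\to0$ along some sequence of powers of two. Since $\Phi_\ell\ge c/\ell$ on $B(\ell)$, (3.7) gives $\ell^{-1}\int_{B(\ell)}f\le C\ell^{-1/3}m(\ell)$ for all $\ell\ge\ell_0$. Consequently,
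$$m(\ell)\le C\sum_{j\ge0}\frac{2^{-j/12}}{2^j\ell}\int_{B(2^j\ell)}f\le C\sum_{j\ge0}(2^j\ell)^{-1/3}m(\ell)\le C\ell^{-1/3}m(\ell).$$
This is impossible for large $\ell$.

*Step 2: a limit at large scales.* Let $\mathcal O=\mathbb R^5\setminus\{0\}$ if $k=3$, and $\mathcal O=\{|x''|<\|x'\|\}$ if $k=4$. For each compact $F\subset\mathcal O$,
$$\Phi_{\ell_0}(x)\ge c_F2^{-n}\qquad(x\in2^nF,\ n\ge0).\tag{3.8}$$
Indeed, $\Phi_{\ell_0}(x)\ge c\Pr(|\omega\cdot x|\le1)$. If $k=4$, (3.8) follows because $\omega'\cdot x'/\|x'\|$ has a positive continuous density on $(-1,1)$. If $k=3$, then $\omega'\cdot x'$ is uniform, and the arcsine law of $\omega''\cdot x''$ dominates $2/\pi$ times the uniform law on the same interval. A sum of two independent centered uniform variables is symmetric and unimodal, so $\Pr(|\omega\cdot x|\le1)\ge c/(1+\|x\|)$.

Define
$$\mu_n(dx)=2^{4n}f(2^nx)\,dx,\qquad h_n(x)=2^{2n}h(2^nx).$$
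The sets $2^nF$ have bounded overlap, so (3.7) and (3.8) give $\sum_{n=0}^N\mu_n(F)=O(\sqrt N)$. Exhausting $\mathcal O$ by compact sets, we find a subsequence along which $\mu_n(F)\to0$ for every such $F$.

By Lemma 2.1, $\mu_n(B(R))+\int_{B(R)}h_n^2\le CR$ for $R\ge2^{-n}$. Along a further subsequence, $\mu_n\to\mu$ vaguely and $h_n\to u$ weakly in $L^2_{\rm loc}$, where
$$\mu(\mathcal O)=0,\qquad\mu(B(R))+\int_{B(R)}u^2\le CR\quad(R>0).\tag{3.9}$$
The same growth bound controls the tails uniformly in $n$. Hence, for every $R>0$,
$$\frac1R\int\Big(1+\frac{\|x\|}R\Big)^{-13/12}\mu(dx)=\lim m(2^nR)\ge m_*>0.\tag{3.10}$$
If $k=3$, (3.9) says that $\mu=0$, contradicting (3.10). We may therefore assume $k=4$.

*Step 3: separation of the two cones.* Write $\Box=\sum M_{ij}\partial_i\partial_j$. For $\zeta\in C_c^\infty$,
$$\int\zeta\,d\mu_n=-2\int h_n(x)\,4^nE[V\zeta(x-2^{-n}Z)]\,dx=-\int h_n\Box\zeta+O(2^{-n}).$$
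Here we expanded $\zeta$ to second order and bounded the remainder using the moments of $Z$ and $\int_{B(R)}|h_n|\le CR^3$ for $R\geq1$. If $\zeta\ge0$, we also have $\int\zeta\,d\mu_n\ge\int h_n^2(x)E\zeta(x-2^{-n}Z)\,dx$. Passing to the limit and using weak lower semicontinuity,
$$-\Box u=\mu\ge u^2 .$$
In particular, $u=0$ a.e. on $\mathcal O$.

Let $u_\pm$ and $\mu_\pm$ be the restrictions of $u$ and $\mu$ to the cones $\{\pm x''\ge\|x'\|\}$. These cones meet only at the origin, so
$$-\Box u_\pm=\mu_\pm\ge u_\pm^2\tag{3.11}$$
away from that point. Cutting a test function off in $B(\varepsilon)$ produces an error of at most $C\varepsilon^{-2}\int_{B(\varepsilon)}|u|+C\mu(B(\varepsilon))$, which is $O(\varepsilon)$ by (3.9). So (3.11) holds on all of $\mathbb R^5$.

*Step 4: each cone separately.* Consider the auxiliary problem with $Z^*\sim N_5(0,I)$ and $W^*(z)=\frac12z^TMz$. It satisfies the hypotheses of (c) with the same $M$, and its operators satisfy $2S^*=\Box P^*$. By (3.11), $u_+$ is an improvement in this problem, with $-2S^*u_+=P^*\mu_+$.

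Apply Lemma 3.1 to this improvement with $\psi=-i\psi_0'$, so that $\psi(0)=0$ and $\hat\psi(t)=t\phi(t)$. We obtain
$$\int P^*K_\ell\,d\mu_+=\int(P^*\mu_+)K_\ell\longrightarrow0\qquad(\ell\to\infty).\tag{3.12}$$
The function $P^*K_\ell$ is given by the last expression in (3.3), with $\hat\psi$ replaced by its convolution with the $N(0,2/\ell^2)$ density. Since $\hat\psi$ is odd and positive on $(0,\infty)$, this convolution is nonnegative on $[0,\infty)$. It also converges uniformly to $\hat\psi$.

On the cone $\{x''\ge\|x'\|\}$ we have $\omega\cdot x\ge0$ for all $\omega\in\Omega$, with strict inequality for almost all $\omega$ when $x\ne0$. Hence $P^*K_\ell\ge0$ on this cone. For large $\ell$, compactness gives $P^*K_\ell\ge c/\ell$ on its part where $\ell\le\|x\|\le2\ell$. By (3.12),
$$\mu_+\{\ell\le\|x\|\le2\ell\}=o(\ell).$$
The same argument, with signs reversed, applies to $\mu_-$. Therefore $\mu(B(R))=o(R)$, and the left side of (3.10) tends to zero as $R\to\infty$. This contradiction completes the proof of Theorem 2.1. □

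## 4. Concluding remarks

Each cutoff has a counterpart in the theory of semilinear equations. The power $2$ in (2.1) is the critical exponent of Fujita (1966) for the heat equation in $1+2$ variables. It is the critical exponent $p/(p-2)$ for positive supersolutions of the Laplace equation with a power nonlinearity when $p=4$. It is also the critical exponent of Strauss (1981) for the wave equation in $1+4$ variables.

Blow-up at the Strauss exponent was proved for the Cauchy problem with compactly supported data by Yordanov and Zhang (2006) and Zhou (2007). The plane wave averages (3.3) are related to the Radon transform used in the first of these papers. Their theorems do not apply here, since an improvement satisfies no initial or support conditions, $S$ is nonlocal, and $M$ may have signature $(3,2)$.

The reduction in Section 2.2 shows that inadmissibility in (a) needs only rank at least three on $a^\perp$, and in (c) only rank at least six. Apart from Corollary 2.3 and the admissibility statements of Lemma 2.1, we have not treated forms of lower rank. We have also not classified the nonsymmetric problems with $a=0$, $M$ indefinite and $p\ge5$. Finally, the improvements of Lemma 2.2 come from a contraction argument, and we make no claim about the size of their gain in risk.
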